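\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}

\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}

\title{The smoothness needed for efficient, multiply robust estimation of a causal effect with missing confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a confounder is missing at random, the efficient influence function for the effect of treatment on the treated involves four nuisance functions, and they are not variation independent. \cite{Evans} gave an estimator that is consistent and asymptotically normal if one of two overlapping sets of parametric models is correct, and efficient if both are. We replace the parametric models by H\"older conditions and, for densities bounded above and below on a bounded support, determine how much smoothness is needed. The answer consists of three inequalities. When they hold, efficient estimation is possible. When any one is strictly reversed, no estimator converges uniformly at the root-$n$ rate. The dependence among the nuisance functions is useful: if the conditional density of the missing confounder is smooth enough, the dimension of that confounder drops out of the requirement on the propensity score and the outcome regression. We also give a single estimator that is efficient in each of the four classical cases of multiple robustness, with no smoothness assumed for the two remaining functions.
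\end{abstract}

\section{Introduction}

Observational studies often record the treatment and the outcome for everyone, but an important confounder for only part of the sample. If the confounder is missing at random, the theory of \cite{RRZ} supplies an efficient influence function for the causal effect. It depends on the probability $\pi$ of a complete record, the conditional density $t$ of the missing confounder, the propensity score $p$, and the outcome regression $\mu$. It has mean zero when one of $\pi,t$ and one of $p,\mu$ are correct, and \cite{Williamson} built a multiply robust estimator on this fact.

\cite{Evans} pointed out that a model for $t$ restricts $p$ and $\mu$, so that four separately chosen working models may contradict each other. They used an odds ratio parametrization to keep the models compatible. Their main result gives consistency and asymptotic normality under a correct model for the treatment--confounder odds ratio together with either of two further sets of models. It gives efficiency when every model is correct. They regard this double robustness as the most that the problem allows.

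Other work permits flexible nuisance estimation. \cite{Levis} use a different factorization of the likelihood, and \cite{Rose}, \cite{Hejazi} and \cite{Qiu} study targeted estimators for two-phase data. Related results cover missing exposures \citep{Kennedy} and sequentially missing data \citep{Bolouri}. In these first-order approaches, efficiency is obtained by requiring products of estimation errors to be $o_p(n^{-1/2})$. Such conditions are sufficient, but they do not say what the problem itself requires.

For complete data that question has an answer. If $p$ and $\mu$ have H\"older smoothness $s_p$ and $s_\mu$ in dimension $d$, the threshold for root-$n$ estimation is $s_p+s_\mu=d/2$ \citep{Robins2008,Robins2009}, and the covariate density need not be smooth \citep{Liu}. Higher-order influence functions are also available for monotone missing data \citep{Robins2016}. These results do not cover a missing confounder. Here $p$ and $\mu$ are not regressions among the observed variables, and the nuisance functions constrain one another.

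In this paper we find the threshold for missing confounders. Let $d_C$, $d_L$ and $d_Y$ count the continuous coordinates of the observed confounders, the missing confounders and the outcome. Write $\vee$ for the maximum. In the model of Section 3, efficient estimation is possible if
\begin{equation}\label{eq:threshold}
s_\pi+s_t>\frac{d_C+d_Y}{2},\qquad
(s_p\vee s_t)+(s_\mu\vee s_t)>\frac{d_C+d_L}{2},\qquad
s_p+s_\mu>\frac{d_C}{2}.
\end{equation}
If any inequality is strictly reversed, the minimax rate is polynomially slower than $n^{-1/2}$. An index may be zero, in which case the function is only measurable. For bounded densities and smooth working models, the two cases of \cite{Evans} are two corners of this region. One estimator is efficient at both, and at the other two corners considered by \cite{Williamson}. Region (\ref{eq:threshold}) is larger than the one obtained by applying the complete-data rule once to missingness and once to confounding. The gain comes from the dependence between $t$ and $(p,\mu)$. When the outcome and the missing confounder are categorical, the latter with at least three levels, we also find the minimax exponent below the threshold. All proofs are in the supplementary materials.

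\section{Preliminaries}

\subsection{Full Data Setting}

We keep the notation of \cite{Evans} where possible. The treatment $A$ is binary, $Y$ is the outcome, $Y_0$ and $Y_1$ are the potential outcomes, and $W$ collects the baseline covariates. Put $p(W)=\pr(A=1\mid W)$, $q=p/(1-p)$ and $\mu(W)=E[Y\mid A=0,W]$. The usual identifying conditions are as follows.

\begin{assumption}
$Y=AY_1+(1-A)Y_0$.
\end{assumption}
\begin{assumption}
$Y_0$ and $A$ are independent given $W$.
\end{assumption}
\begin{assumption}
$0<p(W)<1$ with probability one.
\end{assumption}

The effect of treatment on the treated is then $E[Y\mid A=1]-\Psi$, where
\[
\Psi=E[Y_0\mid A=1]=E[\mu(W)\mid A=1].
\]
The first term is estimated efficiently by a sample mean, so we study $\Psi$. With full data its efficient influence function is $(g-A\Psi)/\pr(A=1)$ \citep{Hahn}, where
\begin{equation}\label{eq:g}
g=(1-A)\,q(W)\{Y-\mu(W)\}+A\mu(W).
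\end{equation}

\subsection{Missing Data Setting}

Now let $W=(L,C)$. The vector $O=(A,Y,C)$ is always recorded, and $L$ is recorded only when an indicator $R$ equals one. We observe $n$ independent copies of $(O,R,RL)$.

\begin{assumption}
$R$ and $L$ are independent given $O$.
\end{assumption}
\begin{assumption}
$\pi(O)=\pr(R=1\mid O)$ is positive with probability one.
\end{assumption}

Let $\omega=1/\pi$, let $t(l\mid x)$ be the density of $L$ given $O=x$, and let $Tu(x)=\int u(l,x)t(l\mid x)\,dl$. The efficient influence function in the nonparametric model is \citep{RRZ,Evans}
\begin{equation}\label{eq:phi}
\iota_{Miss}=\frac{\varphi-A\Psi}{\pr(A=1)},\qquad \varphi=R\omega g+(1-R\omega)Tg .
\end{equation}
We call an estimator efficient if it is asymptotically linear with this influence function.

Let $f=f(l,y\mid a,c)$ be the density of $(L,Y)$ given $(A,C)$. \cite{Evans} build $p$ and $f$ from variation independent components. One component, the odds ratio between $A$ and $L$ given $C$, enters both. The two cases of their Result 2 amount to correct parametric models for (i) $\pi$ and $p$, or (ii) $f$.

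\section{A Smoothness Model}

Let $C$ range over $[0,1]^{d_C}$ with $d_C\ge1$. Either $L$ is continuous on $[0,1]^{d_L}$, or it is categorical with at least two levels and $d_L=0$. Either $Y$ is continuous on $[0,1]$ and $d_Y=1$, or it is categorical with at least two values in $[0,1]$ and $d_Y=0$. Categorical variables have finitely many levels. Densities and integrals refer to the uniform probability measures on these ranges and to counting measure for $A$. Let $F$ be the density of $(L,O)$, and $F_O$ that of $O$. Fix $B\ge10$.

For $s>0$, call a function $s$-smooth if its derivatives in the continuous arguments up to order $\lceil s\rceil-1$ are bounded by $B$, and those of top order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $B$. Every measurable function is $0$-smooth.

\begin{assumption}\label{as:bound}
$1/B\le F\le B$ and $\pi\ge1/B$.
\end{assumption}
\begin{assumption}\label{as:smooth}
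The functions $\pi$, $t$, $p$ and $\mu$ are smooth of orders $s_\pi$, $s_t$, $s_p$ and $s_\mu$.
\end{assumption}

Assumption \ref{as:bound} strengthens the two positivity conditions. Assumption \ref{as:smooth} takes the place of the working models. Neither asks for smoothness of the density of $C$. Write $\M(s)$ for the laws satisfying Assumptions 1--7, where $s=(s_\pi,s_t,s_p,s_\mu)\in[0,\bar s]^4$ and $\bar s$ is any fixed integer.

If at least one of $L$ and $Y$ is categorical, put $\M^*(s)=\M(s)$. If both are continuous, let $\M^*(s)$ consist of the laws in $\M(s)$ for which the joint density $f$ is also $s_t$-smooth. Since $\mu$ inherits the order of smoothness of $f$, in this last case we define $\M^*(s)$ only for $s_\mu\ge s_t$.

The exponents that govern the problem are
\[
\rho_1=\frac{s_\pi+s_t}{d_C+d_Y},\qquad
\rho_2=\frac{(s_p\vee s_t)+(s_\mu\vee s_t)}{d_C+d_L},\qquad
\rho_3=\frac{s_p+s_\mu}{d_C},\qquad
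\rho=\min(\rho_1,\rho_2,\rho_3).
\]
Thus (\ref{eq:threshold}) says that $\rho>1/2$. Treating missingness and confounding as unrelated stages leads instead to
\[
\rho_0=\min\left(\rho_1,\frac{s_p+s_\mu}{d_C+d_L}\right)\le\rho .
\]
The two exponents agree if $L$ is categorical or if $s_t\le\min(s_p,s_\mu)$.

\section{Multiply Robust Inference}

We use the estimating function (\ref{eq:phi}) and change only the way its nuisance functions are fitted. The fits are undersmoothed and computed on separate subsamples. The bias of the final estimator then depends on products of their biases, and not on products of their total errors. This device is due to \cite{NeweyRobins}; see also \cite{McClean}. The difficulty here is that the fits of $p$ and $\mu$ are nonlinear in the fits of $\pi$ and $t$, so noise from the first stage would turn into bias in the second. We prevent this by making every step linear in each independent input.

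Put $J=\lceil\log^3n\rceil$ and $k=n/J^3$. Partition the range of each of $O$, $W$ and $C$ into cells as follows. If there are $d$ continuous coordinates, cut each into intervals of length $\delta$, the smallest power of $1/2$ with $\delta^{-d}\le k$. Cut categorical coordinates into single points. Call the three lengths $\delta_O$, $\delta_W$ and $\delta_C$. Let $I(x)$ be the cell containing $x$, and $|I(x)|$ its measure. Let $b(x)$ be a fixed basis of the polynomials of degree at most $\bar s$, rescaled to $I(x)$ and orthonormal under the uniform distribution on it.

Whenever a construction has several random inputs, we divide the available observations into equal disjoint blocks and compute each input afresh on its own block. The average over a block of size $m$ is $\PP_m$. For a signed measure $\hat D$, we write $\hat D(u)$ for the integral of $u$.

The basic operation estimates the ratio of the densities of two measures from estimates $\hat N$ and $\hat D$ of those measures. Define
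\begin{equation}\label{eq:moments}
\hat G(x)=\frac{\hat D(bb^{T}1_{I(x)})}{|I(x)|},\qquad
\hat h(x)=\frac{\hat N(b1_{I(x)})}{|I(x)|}.
\end{equation}
From $2J$ independent copies $\hat G_i$ of $\hat G$, compute
\begin{equation}\label{eq:iteration}
H_0=0,\qquad H_i=H_{i-1}+\frac{\Id-\hat G_iH_{i-1}}{\log n},\qquad
\hat H=\frac1J\sum_{i=J+1}^{2J}H_i ,
\end{equation}
and set $[\hat N/\hat D]=b^T\hat H\hat h$. Recursion (\ref{eq:iteration}) is averaged stochastic approximation \citep{Polyak}. Its mean is a truncated Neumann series for $(E\hat G)^{-1}$, as in the higher-order corrections of \cite{Robins2008} and \cite{Liu}.

The estimator is computed in four steps.
\begin{enumerate}
\item On the range of $O$, take $\hat N(u)=\PP_m\{u(O)\}$ and $\hat D(u)=\PP_m\{Ru(O)\}$, and put $\hat\omega=[\hat N/\hat D]$. With a new copy of the corresponding $\hat H$, put
\[
\hat Tu(x)=b(x)^T\hat H(x)\,\frac{\PP_m[R\,b(O)\,u(L,x)1\{O\in I(x)\}]}{|I(x)|}.
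\]
\item Estimate the full data law by the signed measure
\[
\hat F(u)=\PP_m\left[R\hat\omega(O)u(L,O)+\{1-R\hat\omega(O)\}\hat Tu(O)\right].
\]
\item Let $Z_0=1-A$, $Z_1=A$ and $Z_2=(1-A)Y$. On the range of $W$, put $\hat F_j(u)=\hat F(Z_ju)$. The \emph{direct fits} are $\hat q=[\hat F_1/\hat F_0]$ and $\hat\mu=[\hat F_2/\hat F_0]$.
\item On one half of the sample, compute mutually independent $\hat\omega,\hat T,\hat q,\hat\mu$. Substitute them in (\ref{eq:g}) and (\ref{eq:phi}) to get $\hat g$ and $\hat\varphi$, and evaluate $\hat\varphi$ on the other half. Repeat with the halves exchanged. Let $\hat\Psi$ be $\PP_n\hat\varphi/\PP_nA$ truncated to $[0,1]$, or zero if this is undefined.
\end{enumerate}
The idea in steps 2 and 3 of fitting full data regressions by augmented weighting also appears in \cite{Williamson} and \cite{Qiu}. The estimator $\hat\Psi$ depends on $\bar s$, but not on $s$ or $B$.

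\begin{theorem}\label{res:direct}
For every $s\in[0,\bar s]^4$ there is a constant $K$ such that, for all large $n$,
\[
\sup_{\M(s)}E|\hat\Psi-\Psi|\le K\left\{n^{-1/2}+\left(\frac{\log^9n}{n}\right)^{\rho_0}\right\}.
\]
If $\rho_0>1/2$, then at every law in $\M(s)$,
\[
n^{1/2}(\hat\Psi-\Psi)=n^{1/2}\PP_n\iota_{Miss}+o_p(1),
\]
and $\PP_n(\hat\varphi-A\hat\Psi)^2/(\PP_nA)^2$ is consistent for $\var(\iota_{Miss})$. If in addition all four indices are positive, the $o_p(1)$ term is uniform over $\M(s)$.
\end{theorem}

To compare this with Result 2 of \cite{Evans}, take $\bar s>(d_C+d_L+d_Y)/2$. Suppose that Assumption \ref{as:bound} holds and that the working models are $\bar s$ times continuously differentiable in their continuous arguments. For $B$ large enough, their case (i) lies in $\M(\bar s,0,\bar s,0)$. Their case (ii) lies in $\M(0,\bar s,0,\bar s)$, because $f$ determines $t$ and $\mu$. In both cases $\rho_0>1/2$, so $\hat\Psi$ is efficient even when the other set of models is wrong. The same estimator is efficient on $\M(\bar s,0,0,\bar s)$, where the treatment--confounder odds ratio need not even be continuous, and on $\M(0,\bar s,\bar s,0)$. It therefore covers all four cases of \cite{Williamson}. The question of compatible models does not arise, since the fits need not correspond to a probability law.

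Result \ref{res:direct} also improves on product rate conditions. If $p$ and $\mu$ are estimated at the optimal rates for their H\"older classes, the product of those rates is $o(n^{-1/2})$ only when $s_ps_\mu>(d_C+d_L)^2/4$. With four equal indices, the common value must then exceed $(d_C+d_L)/2$. If $d_L\ge d_Y$, Result \ref{res:direct} needs half as much.

When $L$ is continuous, we can go further. Because $F=F_Ot$, all dependence of the full data law on $l$ passes through $t$. We may therefore estimate $t$ on the cells of $W$ and leave $F_O$ unsmoothed. Then $q$ and $\mu$ can be fitted at each fixed $l$ on the much narrower cells of $C$. Recovering these functions from $t$ and the law of $O$ is in the spirit of \cite{Levis}. The use of two resolutions is what produces $\rho_2$ and $\rho_3$.

Let $S=(A,Y)$ if $Y$ is categorical, and $S=A$ otherwise. For each value $v$ of $S$, define on the range of $W$
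\[
\hat P_v(u)=\PP_m\Big[1\{S=v\}\int u(l,C)\,dl\Big],\qquad
\hat F_{j,v}(u)=\hat F(Z_j1\{S=v\}u),\qquad
\hat\lambda_{j,v}=[\hat F_{j,v}/\hat P_v].
\]
Using the cells and the basis of $C$, replace (\ref{eq:moments}) by
\begin{equation}\label{eq:rebuilt}
\begin{split}
\hat G(l,c)&=\PP_m\big[\hat\lambda_{0,S}(l,C)\,b(C)b(C)^T1\{C\in I(c)\}\big]/|I(c)|,\\
\hat h_j(l,c)&=\PP_m\big[\hat\lambda_{j,S}(l,C)\,b(C)1\{C\in I(c)\}\big]/|I(c)|,
\end{split}
\end{equation}
and obtain $\hat H$ from (\ref{eq:iteration}). The \emph{rebuilt fits} of $q$ and $\mu$ are $b^T\hat H\hat h_1$ and $b^T\hat H\hat h_2$. Define $\tilde\Psi$ by step 4, using the rebuilt fit of $q$ if $s_p<s_t$, the rebuilt fit of $\mu$ if $s_\mu<s_t$, and the direct fits otherwise. For categorical $L$, put $\tilde\Psi=\hat\Psi$.

\begin{theorem}\label{res:sharp}
All conclusions of Result \ref{res:direct} hold with $\tilde\Psi$, $\M^*(s)$ and $\rho$ in place of $\hat\Psi$, $\M(s)$ and $\rho_0$. In particular, $\tilde\Psi$ is efficient at every law in $\M^*(s)$ whenever (\ref{eq:threshold}) holds.
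\end{theorem}

For example, take a binary outcome, $d_C=2$ and $d_L=10$. The complete-data rule would ask for $s_p+s_\mu>6$. If $s_t>3$, Result \ref{res:sharp} asks only for $s_p+s_\mu>1$, with no smoothness of $\pi$. This agrees with the lower bound of \cite{Robins2009}, whose model does not restrict $t$.

\section{Optimality}

Define the minimax risk $\mathcal R_n=\inf\sup_{\M^*(s)}E|\check\Psi-\Psi|$, where the infimum is over all estimators $\check\Psi$. These may depend on $s$ and $B$.

\begin{theorem}\label{res:lower}
If $\rho<1/2$, there is $c>0$ such that, for all large $n$,
\[
\mathcal R_n\ge c\,n^{-2\rho/(1+2\rho)} .
\]
Hence $n^{1/2}\mathcal R_n$ grows polynomially, and if $\rho=0$ no estimator is uniformly consistent. The same bound holds over $\M(s)$ for every $s$ with $\rho<1/2$.
\end{theorem}

Results \ref{res:sharp} and \ref{res:lower} together show that (\ref{eq:threshold}) is the threshold. The proof compares two mixtures, following \cite{Robins2009}. The new constraint arises for $\rho_1$: a rough perturbation of $t$ will in general make $p$ or $\mu$ rough, and so leave the model. We choose perturbations under which $p$ and $\mu$ do not depend on $c$.

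The bound can be raised by using the roughness of the density of $C$.

\begin{theorem}\label{res:exponent}
For every $\varsigma>0$ there is $c>0$ such that $\mathcal R_n\ge c\,n^{-\rho_3-\varsigma}$ for all large $n$. If $Y$ is categorical and $L$ is not binary, the same holds with $\rho_1$ in place of $\rho_3$. Consequently, if $Y$ and $L$ are categorical, $L$ has at least three levels and $\rho<1/2$, then
\[
\mathcal R_n=n^{-\rho+o(1)},
\]
and $\hat\Psi$ attains this exponent without knowledge of $s$.
\end{theorem}

The exponent $\rho_3$ has the form attained by \cite{McClean} for the expected conditional covariance under a rough covariate density. Our proof uses priors with matching moments, a method that goes back to \cite{Lepski}. \cite{Aronow} use it with a rough design density in variance estimation.

\section{Discussion}

The dependence among nuisance functions identified by \cite{Evans} makes parametric working models hard to specify. Under smoothness conditions it does not prevent four-fold robustness, and it lowers the smoothness required of the propensity score and the outcome regression. The three inequalities in (\ref{eq:threshold}) give the exact extent of this gain.

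The results have limits. They assume bounded supports and densities bounded away from zero, so they do not cover the Gaussian designs simulated by \cite{Evans}. The estimators split the sample many times and are meant to establish what is attainable; we have not studied them in finite samples. The estimator $\tilde\Psi$ needs to know how $s_p$ and $s_\mu$ compare with $s_t$. At $\rho=1/2$ our upper bound is $n^{-1/2}$ only up to a logarithmic factor. Below the threshold, the exact exponent is open outside the cases settled by Result \ref{res:exponent}. Finally, when $L$ and $Y$ are both continuous and $t$ is smooth but $f$ is not, we have shown only that $\rho_0>1/2$ is sufficient and that $\rho\ge1/2$ is necessary.

\newpage

\begin{center}
{\Huge\textit{Supplementary Materials}}
\end{center}

Throughout, $n$ is large, and $\lesssim$ hides constants that depend neither on $n$ nor on the law in the model. A bar over an estimator denotes its expectation. Results \ref{res:direct} and \ref{res:sharp} are trivial when their exponent is zero, so in proving them we assume $\rho_1>0$. Recursion (\ref{eq:iteration}) is nested at most twice, and every other split has a bounded number of parts. Each block therefore has size $m\gtrsim n/J^2$, and in particular $m\ge k$. Every cell has measure of order $1/k$.

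\section*{Weighted Projections}

Let $V_O$, $V_W$ and $V_C$ be the spaces of functions that are polynomials of degree at most $\bar s$ on each cell. Let $V_*$ consist of the bounded measurable $u(l,c)$ with $u(l,\cdot)\in V_C$ for every $l$. The partitions are dyadic and $\delta_C\le\delta_W$, so $V_W\subset V_*$.

Let $V$ be one of these spaces. For bounded $N$, and $D$ bounded above and away from zero, let $\Pi(N,D)$ be the element $\theta\in V$ with $\int(D\theta-N)u=0$ for all $u\in V$. A subscript on $\Pi$ indicates the space.

\begin{lemma}\label{lem:proj}
For such pairs $(N,D)$ and $(N',D')$, and for $r\in\{2,\infty\}$,
\begin{enumerate}
\item[(a)] $\|\Pi(N,D)\|_r\lesssim\|N\|_r$;
\item[(b)] $\|\Pi(N,D)-N/D\|_r\lesssim\inf_{u\in V}\|u-N/D\|_r$;
\item[(c)] $\|\Pi(N,D)-\Pi(N',D')\|_\infty\lesssim\|N-N'\|_\infty+\|D-D'\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a cell, and at fixed $l$ in the case of $V_*$, we have $\Pi(N,D)=b^TG^{-1}h$, where $G$ and $h$ are the cell averages of $Dbb^T$ and $Nb$. The basis is bounded, and the eigenvalues of $G$ lie between $\inf D$ and $\sup D$. This gives (a). For (b), apply (a) to $\Pi(N,D)-u=\Pi(N-Du,D)$. For (c), put $\theta'=\Pi(N',D')$ and apply (a) to
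$\Pi(N,D)-\theta'=\Pi\{N-N'+(D'-D)\theta',D\}$.
\end{proof}

If $N/D$ has bounded H\"older norm of order $s\le\bar s$, Taylor's theorem bounds the infimum in (b) by a multiple of $\delta^s$. For $V_*$ the relevant length is $\delta_C$. For $r=2$ and any fixed bounded $N/D$, the infimum tends to zero, because dyadic step functions are dense in $L^2$. Under Assumption \ref{as:bound}, $\omega$ and $q$ have bounded H\"older norms of orders $s_\pi$ and $s_p$.

\section*{Stable Estimators}

Call a random signed measure $\hat D$ computed from $m$ observations \emph{stable} if its mean has a density $\bar D$ with $\|\bar D\|_\infty\lesssim1$, and
\[
\var\hat D(u)\lesssim\|u\|_2^2/m\qquad\text{for all bounded }u .
\]
Call a random function $\hat\theta$ stable if the measure with density $\hat\theta$ is stable and $\sup_x\var\hat\theta(x)\lesssim k/m$. A stable function satisfies $\sup_xE\hat\theta(x)^2\lesssim1$. Vectors and matrices are treated entry by entry.

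The empirical measures in step 1 and the measures $\hat P_v$ are stable. Stability is preserved by finite sums, by multiplication by a bounded nonrandom function, by taking a marginal of a measure, and by viewing a function as a function of more variables.

\begin{lemma}\label{lem:product}
The product of a stable function with an independent stable measure, or with an independent stable function, is stable. If $\hat N$ and $\hat D$ are stable, then so are the functions in (\ref{eq:moments}).
\end{lemma}

\begin{proof}
Conditioning on $\hat\theta$ gives
\[
\var\hat D(\hat\theta u)\lesssim\frac{E\|\hat\theta u\|_2^2}{m}+\var\int\hat\theta\bar Du\lesssim\frac{\|u\|_2^2}{m}.
\]
For two functions we also have, at each point,
$\var(\hat\theta_1\hat\theta_2)=E(\hat\theta_2^2)\var\hat\theta_1+\bar\theta_1^2\var\hat\theta_2\lesssim k/m$.

An entry of (\ref{eq:moments}) has the form $\hat D(\phi1_{I(x)})/|I(x)|$ with $\phi$ bounded. Its mean is bounded and its variance is $\lesssim1/(m|I(x)|)\lesssim k/m$. Its integral against $u$ is $\hat D(\phi u^\circ)$, where $u^\circ$ is the cell average of $u$, and $\|u^\circ\|_2\le\|u\|_2$.
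\end{proof}

\begin{lemma}\label{lem:inverse}
Suppose that $\hat G$ is stable and that $\bar G(x)$ is symmetric with eigenvalues in $[1/K,K]$ for every $x$. Then $\hat H$ is stable and $\|\bar H-\bar G^{-1}\|_\infty\lesssim1/n$.
\end{lemma}

\begin{proof}
Suppose that $\hat H$ uses $m$ observations, so that each $\hat G_i$ uses $m'\asymp m/J$. Put $\gamma=1/\log n$ and $Q=\Id-\gamma\bar G$. The eigenvalues of $Q$ lie in $[0,1-\gamma/K]$. The recursion reads
\[
H_i=QH_{i-1}+\gamma\Id-\gamma\xi_i,\qquad \xi_i=(\hat G_i-\bar G)H_{i-1},
\]
and the $\xi_i$ are martingale differences. Hence $EH_i=(\Id-Q^i)\bar G^{-1}$. The claim about the mean follows from $(1-\gamma/K)^J\le\exp(-\log^2n/K)$.

Let $v_i=\sup_xE|H_i-EH_i|^2$, in the Frobenius norm. By independence and $k\le m'$,
\[
v_i\le(1-\gamma/K)^2v_{i-1}+K'\gamma^2(1+v_{i-1})
\]
for a constant $K'$. Since $v_0=0$ and $\gamma\to0$, induction gives $v_i\le1$. Thus $\sup_xE|H_i|^2\lesssim1$.

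Solving the recursion gives
\[
\hat H-\bar H=-\frac1J\sum_{i=1}^{2J}M_i\xi_i,\qquad M_i=\gamma\sum_{r=i\vee(J+1)}^{2J}Q^{r-i},
\]
where $M_i$ is nonrandom with operator norm at most $K$. The summands are uncorrelated, and $E|\xi_i(x)|^2\lesssim k/m'$. The pointwise variance is therefore $\lesssim k/(Jm')\lesssim k/m$. Next, condition on $H_{i-1}$ and use the stability of $\hat G_i$ to get
\[
E\left|\int uM_i\xi_i\right|^2\lesssim\frac1{m'}\int u^2E|H_{i-1}|^2\lesssim\frac{\|u\|_2^2}{m'}.
\]
Summing over $i$ bounds the variance of each entry of $\int u\hat H$ by a multiple of $\|u\|_2^2/m$.
\end{proof}

Together, Lemmas \ref{lem:product} and \ref{lem:inverse} show the following. If $\hat N$ and $\hat D$ are stable and $\bar D$ is bounded away from zero, then $[\hat N/\hat D]$ is stable, its mean lies in $V$, and
\begin{equation}\label{eq:quotient}
\big\|E[\hat N/\hat D]-\Pi(\bar N,\bar D)\big\|_\infty\lesssim1/n .
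\end{equation}

\section*{Estimation of the Full Data Law}

Put $e_n=k^{-\rho_1}+n^{-1}$. By (\ref{eq:quotient}), $\hat\omega$ is stable and $\bar\omega=\Pi_O(F_O,\pi F_O)+O(1/n)$. By Assumption 4 and Lemma \ref{lem:inverse}, the mean of $\hat Tu(x)$ is $\bar Tu(x)=\int u(l,x)\bar t(l\mid x)\,dl$, where
\[
\bar t(l\mid\cdot)=\Pi_O\{t(l\mid\cdot)\pi F_O,\ \pi F_O\}+O(1/n).
\]
Lemma \ref{lem:proj} gives
\begin{equation}\label{eq:stage1}
\|\bar\omega-\omega\|_\infty\lesssim\delta_O^{s_\pi}+1/n,\qquad
\|\bar t-t\|_\infty\lesssim\delta_O^{s_t}+1/n .
\end{equation}

\begin{lemma}\label{lem:T}
For bounded $u$,
\[
\var\hat Tu(x)\lesssim\frac km\int u(l,x)^2\,dl,\qquad
\var\int\hat Tu(x)\,dx\lesssim\frac{\|u\|_2^2}{m}.
\]
\end{lemma}

\begin{proof}
Write $\hat Tu=b^T\hat H\hat h_u$, where $\hat h_u$ is the fraction in step 1, and put $U(x)^2=\int u(l,x)^2dl$. Since $F\le B$, each entry of $\hat h_u(x)$ has mean $O\{U(x)\}$ and variance $\lesssim(k/m)U(x)^2$. For a bounded function $\phi$,
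\[
\int\phi\,\hat h_u=\PP_m\left[\frac{R\,b(O)}{|I(O)|}\int_{I(O)}\phi(x)u(L,x)\,dx\right].
\]
By Jensen's inequality, each entry of this vector has variance $\lesssim\|\phi u\|_2^2/m$.

Now condition on $\hat H$. The expected conditional variances satisfy the two bounds because $\sup_xE|\hat H|^2\lesssim1$. The conditional means are $b^T\hat HE\hat h_u$ and its integral. Their variances satisfy the bounds because $\hat H$ is stable and $|E\hat h_u|\lesssim U$.
\end{proof}

Given $\hat\omega$ and $\hat T$, the mean of $\hat F(u)$ is $\int Fu+\Delta(u)$, where
\[
\Delta(u)=\int F_O(1-\pi\hat\omega)(\hat Tu-Tu)\,dx .
\]

\begin{lemma}\label{lem:F}
The measure $\hat F$ is stable, and
\begin{equation}\label{eq:Fbar}
\bar F-F=F_O(1-\pi\bar\omega)(\bar t-t),\qquad\|\bar F-F\|_\infty\lesssim e_n .
\end{equation}
Moreover,
\begin{equation}\label{eq:varDelta}
m\var\Delta(u)\lesssim E\|(\hat\omega-\omega)u\|_2^2+\|(\bar t-t)u\|_2^2 .
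\end{equation}
\end{lemma}

\begin{proof}
Independence of $\hat\omega$ and $\hat T$ gives the identity in (\ref{eq:Fbar}), and (\ref{eq:stage1}) gives the bound.

For (\ref{eq:varDelta}), condition on $\hat\omega$. A function of $x$ alone can be moved inside $\hat T$. Lemma \ref{lem:T} therefore bounds the conditional variance by a multiple of $\|(\hat\omega-\omega)u\|_2^2/m$. The conditional mean is $\int F_O(1-\pi\hat\omega)(\bar t-t)u$. Its variance is $\lesssim\|(\bar t-t)u\|_2^2/m$, since $\hat\omega$ is stable.

Finally, given $\hat\omega$ and $\hat T$, the variance of $\hat F(u)$ is at most a multiple of
\[
m^{-1}\int(1+\hat\omega^2)\{u^2+(\hat Tu)^2\}.
\]
By independence and Lemma \ref{lem:T}, this has expectation $\lesssim\|u\|_2^2/m$. Together with (\ref{eq:varDelta}), this proves stability.
\end{proof}

\section*{Proof of Result \ref{res:direct}}

Let $F_j$ be the density of the measure $u\mapsto E\{Z_ju(W)\}$, so that $F_1=qF_0$ and $F_2=\mu F_0$. By Lemma \ref{lem:F}, $\hat F_j$ is stable with mean density $F_j+O(e_n)$. Since $e_n\to0$, the mean density of $\hat F_0$ is bounded away from zero. By (\ref{eq:quotient}) and Lemma \ref{lem:proj}(c), the direct fits are stable, their means lie in $V_W$, and
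\begin{equation}\label{eq:direct}
\bar q=\Pi_W(F_1,F_0)+O(e_n),\qquad\bar\mu=\Pi_W(F_2,F_0)+O(e_n).
\end{equation}

We next derive an expansion that holds for any stable $\hat q$ and $\hat\mu$ in step 4. Put
\[
\eta_n^2=\frac kn+\|\bar\omega-\omega\|_2^2+\|\bar t-t\|_2^2+\|\bar q-q\|_2^2+\|\bar\mu-\mu\|_2^2,
\qquad
\Gamma=\int F_0(\hat q-q)(\hat\mu-\mu).
\]
Let $\PP_m$ be the average over the evaluation half, and let $P$ be the expectation over a new observation. Direct calculation gives $P\varphi=\int F_0q\mu=\Psi\pr(A=1)$ and $\int F\hat g=P\varphi-\Gamma$. Also $P\hat\varphi=\int F\hat g+\Delta(\hat g)$. Hence
\begin{equation}\label{eq:expansion}
\PP_m(\hat\varphi-\varphi)=(\PP_m-P)(\hat\varphi-\varphi)+\Delta(\hat g)-\Gamma .
\end{equation}
By Lemma \ref{lem:product}, $\hat g$ is stable. By independence and the bounded second moments, $E\|\hat g-g\|_2^2\lesssim\eta_n^2$.

For the first term of (\ref{eq:expansion}), write
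\begin{align*}
\hat\varphi-\varphi&=R\hat\omega(\hat g-g)+(1-R\hat\omega)(\hat T\hat g-Tg)+R(\hat\omega-\omega)(g-Tg),\\
\hat T\hat g-Tg&=(\hat T-\bar T)\hat g+\bar T(\hat g-g)+(\bar T-T)g .
\end{align*}
Independence and Lemma \ref{lem:T} give $EP(\hat\varphi-\varphi)^2\lesssim\eta_n^2$. The first term therefore has second moment $\lesssim\eta_n^2/n$.

For the second term, $E\{\Delta(\hat g)\mid\hat g\}=\int(\bar F-F)\hat g$. This has mean $O(e_n)$ and variance $\lesssim\|\bar F-F\|_2^2/n\lesssim\eta_n^2/n$. By (\ref{eq:varDelta}) and $\sup E\hat g^2\lesssim1$, the expected conditional variance is also $\lesssim\eta_n^2/n$.

For the third term, $E\Gamma=\int F_0(\bar q-q)(\bar\mu-\mu)$. Conditioning on $\hat q$ gives
$n\var\Gamma\lesssim E\|\hat q-q\|_2^2+\|\bar\mu-\mu\|_2^2\lesssim\eta_n^2$.

Combining the two halves, we obtain
\begin{equation}\label{eq:master}
E\{\PP_n(\hat\varphi-\varphi)\}^2\lesssim\frac{\eta_n^2}{n}+e_n^2+\left\{\int F_0(\bar q-q)(\bar\mu-\mu)\right\}^2 .
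\end{equation}

For the direct fits, (\ref{eq:direct}) and Lemma \ref{lem:proj}(b) bound the last integral by a multiple of
\[
(\delta_W^{s_p}+e_n)(\delta_W^{s_\mu}+e_n)\lesssim k^{-\rho_0}+n^{-1}.
\]
The sequence $\eta_n$ is uniformly bounded. At each fixed law it tends to zero, by Lemma \ref{lem:proj}(b) with $r=2$; for $\bar t$, apply the lemma at each $l$ and use dominated convergence. If all indices are positive, the bounds in the supremum norm show that $\eta_n\to0$ uniformly.

The event $\PP_nA\ge\pr(A=1)/2$ has probability $1-O(1/n)$. On that event, the error before truncation is
\[
\frac{\PP_n(\varphi-A\Psi)+\PP_n(\hat\varphi-\varphi)}{\PP_nA},
\]
where $\varphi-A\Psi$ is bounded and has mean zero. The risk bound now follows from (\ref{eq:master}) and $k\asymp n/\log^9n$.

If $\rho_0>1/2$, the right side of (\ref{eq:master}) is $o(1/n)$. Assumption \ref{as:bound} keeps $\Psi$ away from $0$ and $1$, so truncation is asymptotically irrelevant. This proves asymptotic linearity and the claim of uniformity. The variance estimator is consistent because $E\PP_n(\hat\varphi-\varphi)^2\lesssim\eta_n^2\to0$. \hfill$\square$

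\section*{Proof of Result \ref{res:sharp}}

For categorical $L$ we have $\rho=\rho_0$, and Result \ref{res:direct} applies. Let $L$ be continuous, and define
\[
q_*=\Pi_*(F_1,F_0),\qquad\mu_*=\Pi_*(F_2,F_0).
\]
By Lemma \ref{lem:proj}(b),
\begin{equation}\label{eq:star}
\|q_*-q\|_\infty\lesssim\delta_C^{s_p},\qquad\|\mu_*-\mu\|_\infty\lesssim\delta_C^{s_\mu}.
\end{equation}

\emph{The rebuilt fits.} These are used only when $s_t>0$. Let $P_v(c)$ be the density of $\pr(S=v,C\in dc)$. It is bounded above and away from zero. Let $F_{j,v}$ be the density of $u\mapsto E[Z_j1\{S=v\}u(W)]$, and put $\lambda_{j,v}=F_{j,v}/P_v$. Then $F_j=\sum_vP_v\lambda_{j,v}$, and
\[
\lambda_{j,v}(l,c)=
\begin{cases}
Z_j(v)\,t(l\mid v,c), & Y\text{ categorical},\\[2pt]
\int Z_j(v,y)f(l,y\mid v,c)\,dy, & Y\text{ continuous}.
\end{cases}
\]
On $\M^*(s)$ this function has bounded H\"older norm of order $s_t$ in both cases. By Lemma \ref{lem:F}, (\ref{eq:quotient}) and Lemma \ref{lem:proj}, $\hat\lambda_{j,v}$ is stable with mean $\lambda_{j,v}+O(\delta_W^{s_t}+e_n)$.

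Let $\hat P_v$ now be computed on the block that supplies $\PP_m$ in (\ref{eq:rebuilt}). By Lemma \ref{lem:product}, the measure $\tilde F_j=\sum_v\hat\lambda_{j,v}\hat P_v$ is stable. Its mean density is
\begin{equation}\label{eq:tildeF}
F_j+O(\delta_W^{s_t}+e_n).
\end{equation}

We check that each entry of (\ref{eq:rebuilt}) is stable. Its integral against $u(l,c)$ is $\tilde F_j(\phi u^\circ)$, where $\phi$ is an entry of $b$ or $bb^T$, and $u^\circ(l,c)$ is the average of $u(l,\cdot)$ over $I(c)$. This has variance $\lesssim\|u\|_2^2/m$. Next fix $(l,c)$ and condition on the $\hat\lambda_{j,v}$. The expected conditional variance is $\lesssim(k/m)\max_v\sup E\hat\lambda_{j,v}^2\lesssim k/m$. The conditional mean is the average of $\phi\sum_vP_v\hat\lambda_{j,v}(l,\cdot)$ over $I(c)$. Its variance is $\lesssim k/m$ by Jensen's inequality.

The means of (\ref{eq:rebuilt}) are the averages over $I(c)$, at fixed $l$, of $bb^T$ and $b$ times the densities (\ref{eq:tildeF}). For $j=0$ that density is bounded away from zero, because $s_t>0$. Lemmas \ref{lem:product}, \ref{lem:inverse} and \ref{lem:proj}(c) now show that the rebuilt fits are stable. They also show that the means of these fits lie in $V_*$ and equal $q_*$ and $\mu_*$ up to $O(\delta_W^{s_t}+e_n)$.

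\emph{The bias.} The mean of the direct fit of $q$ also lies in $V_*$. By (\ref{eq:direct}), (\ref{eq:star}) and $\delta_C\le\delta_W$, it is within $O(\delta_W^{s_p}+e_n)$ of $q_*$. The analogous statements hold for $\mu$. The choices that define $\tilde\Psi$ therefore give $\bar q,\bar\mu\in V_*$ and
\[
\|\bar q-q_*\|_\infty\lesssim\delta_W^{s_p\vee s_t}+e_n,\qquad
\|\bar\mu-\mu_*\|_\infty\lesssim\delta_W^{s_\mu\vee s_t}+e_n .
\]
Both $q_*-q$ and $\mu_*-\mu$ are orthogonal to $V_*$ in $L^2(F_0)$. The terms that would mix the two resolutions therefore vanish, and
\[
\int F_0(\bar q-q)(\bar\mu-\mu)=\int F_0(q_*-q)(\mu_*-\mu)+\int F_0(\bar q-q_*)(\bar\mu-\mu_*).
\]
The right side is $O(k^{-\rho_3}+k^{-\rho_2}+e_n)$. Insert this in (\ref{eq:master}). By Lemma \ref{lem:proj}(b), $q_*\to q$ and $\mu_*\to\mu$ in $L^2$, so $\eta_n$ behaves as before. The rest of the proof of Result \ref{res:direct} is unchanged. \hfill$\square$

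\section*{A Bound on the Distance Between Two Mixtures}

From here on, $k$ and $\delta$ are unrelated to the estimators. Let $P_0$ be a law for one observation $Z$, and let $X$ be a function of $Z$. Given finitely many sets $B_i$, write $x\sim x'$ if $x$ and $x'$ lie in a common $B_i$. Consider two priors, with expectations $E_+$ and $E_-$, under each of which parameters $\xi_i$ are independent. Given these parameters, the observations are independent with density $\ell_\pm(z)$ relative to $P_0$. Assume that $\ell_\pm(z)$ involves only those $\xi_i$ for which $X(z)\in B_i$.

\begin{lemma}\label{lem:test}
Let $K\ge1$ and an integer $M\ge2$ be fixed. Suppose that
\begin{enumerate}
\item[(a)] $1/K\le\ell_\pm\le K$, and $P_0(X\sim x)\le K/k$ for every $x$;
\item[(b)] the density of $X$, as a random function, has the same distribution under both priors;
\item[(c)] for all $r\ge1$ and all $z_1,\dots,z_r$,
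\[
\Big|E_+\prod_{j=1}^r\ell_+(z_j)-E_-\prod_{j=1}^r\ell_-(z_j)\Big|\le K^r\epsilon\,1\{r\ge M\}.
\]
\end{enumerate}
If $n/k$ is small enough, the squared Hellinger distance between the two mixture laws of $n$ observations is $\lesssim\epsilon^2n(n/k)^{M-1}$.
\end{lemma}

\begin{proof}
By (b), $(X_1,\dots,X_n)$ has the same law under both mixtures. The squared distance is thus the expectation of its conditional version. Join two observations when their values of $X$ are related by $\sim$. Different connected components involve disjoint sets of parameters, so both conditional laws factor over components.

On a component of size $r$, the conditional density relative to $P_0$ is $E_\pm\prod\ell_\pm$ divided by a common normalizing factor in $[K^{-r},K^r]$. The two densities are at least $K^{-2r}$ and differ by at most $K^{2r}\epsilon1\{r\ge M\}$. Their squared Hellinger distance is therefore at most $K^{6r}\epsilon^21\{r\ge M\}$.

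Given the parameters, a fixed tree on $r$ observations is present with probability at most $(K^2/k)^{r-1}$. By Cayley's formula, the expected number of components of size $r$ is at most
\[
\binom nr r^{r-2}(K^2/k)^{r-1}\le en(eK^2n/k)^{r-1}.
\]
Squared Hellinger distance is subadditive over products. Summing the resulting geometric series over $r\ge M$ proves the lemma.
\end{proof}

We use the lemma through the usual reduction to testing. Suppose that the mixtures are within $1/2$ in total variation. Suppose also that, with prior probabilities tending to one, $\Psi$ lies at distance at least $c\epsilon$ from a fixed number $\Psi_0$, on opposite sides under the two priors. The test that compares an estimator with $\Psi_0$ has error probabilities summing to at least $1/2$. Every estimator therefore has maximal risk $\gtrsim\epsilon$.

Below, $\bar y=\int y\,dy$, $\tau(y)=y-\bar y$ and $c_\tau=\int\tau^2>0$. The constant $\kappa>0$ is small and fixed.

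\section*{Proof of Result \ref{res:lower}}

We treat each $\rho_i<1/2$ separately, with the following choices of an auxiliary variable $U$ and of two indices:
\[
\begin{array}{c|ccc}
 & U & s_1 & s_2\\ \hline
\rho_1 & Y & s_\pi & s_t\\
\rho_2 & L & s_p\vee s_t & s_\mu\vee s_t\\
\rho_3 & \text{none} & s_p & s_\mu
\end{array}
\]
Let $X=(U,C)$ have $d$ continuous coordinates, so that $\rho_i=(s_1+s_2)/d$. Let $1/\delta$ be an integer and put $k=\delta^{-d}$.

\emph{The perturbations.} Choose a smooth compactly supported $\psi$ with $\sum_{i\in\mathbb Z^{d_C}}\psi(c-i)^2=1$ for all $c$. If $U$ is continuous, let the functions $\phi_j(u)$ be copies of one nonzero smooth bump with integral zero, rescaled into the interiors of the grid cubes of side $\delta$. If $U$ is categorical, use a single nonzero function $\phi_1$ with integral zero. If there is no $U$, use $\phi_1=1$. With independent random signs $\xi_{ij}$, put
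\[
\Lambda(u,c)=\sum_{i,j}\xi_{ij}\,\psi(c/\delta-i)\,\phi_j(u),\qquad
v(u)=E\Lambda(u,c)^2=\sum_j\phi_j(u)^2 .
\]
The function $v$ does not depend on $c$, and $v_0=\int v>0$ does not depend on $\delta$. Under the prior with sign $\pm$, let
\[
\alpha=\kappa\delta^{s_1}\Lambda,\qquad\beta=\pm\kappa\delta^{s_2}\Lambda,\qquad
\zeta=E(\alpha\beta)=\pm\epsilon v,\qquad\epsilon=\kappa^2\delta^{s_1+s_2}.
\]
The bumps have bounded overlap. By scaling, $\alpha$ has H\"older norm $O(\kappa)$ of every order up to $s_1$, and $\beta-\zeta$ has H\"older norm $O(\kappa)$ of every order up to $s_2$.

\emph{The laws for $\rho_1$.} Fix a smooth nonzero $\sigma(l)$ with integral zero. Let $C$ be uniform, let $A$ be an independent fair coin, and set
\begin{align*}
f(l,y\mid1,c)&=1+\sigma(l)(\beta-\zeta), & \pi(1,y,c)&=(1+\alpha)/2,\\
f(l,y\mid0,c)&=1+\kappa\sigma(l)\tau(y), & \pi(0,y,c)&=1/2 .
\end{align*}
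Then $t=f$. Since $\int\beta\,dy=0$, we have $q=1\mp\epsilon v_0\sigma(l)$ and $\mu=\bar y+\kappa c_\tau\sigma(l)$. These are smooth and do not depend on $c$. For small $\kappa$ the laws therefore belong to the model, whatever the values of $s_p$ and $s_\mu$. Moreover,
\[
\Psi=\bar y\mp\epsilon v_0\kappa c_\tau\int\sigma^2 .
\]

\emph{The laws for $\rho_2$ and $\rho_3$.} Let $\pi=1$, let $(L,C)$ be uniform, and let $p=(1-\alpha)/2$. Given $(A,L,C)$, let $Y$ be uniform if $A=1$, and let it have density $1+\tau(y)(\beta-\zeta)$ if $A=0$. Then $\mu=\bar y+c_\tau(\beta-\zeta)$.

For $\rho_2$, the function $2F-1$ has H\"older norm $O(\kappa)$ of order $s_t$, and hence so do $f-1$ and $t-1$. For $\rho_3$, we have $t=1$ and $f$ is $s_\mu$-smooth. This suffices, because smoothness of $f$ is required only when $s_\mu\ge s_t$. So the laws again belong to the model. Here
\[
\Psi-\bar y=c_\tau\,\frac{\int\beta-\int\{\alpha\beta+(1-\alpha)\zeta\}}{\int(1-\alpha)} .
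\]
The second integral in the numerator has the sign of the prior and absolute value at least $\epsilon v_0/2$. For $\rho_2$, $\int\beta=0$. For $\rho_3$, $\int\beta$ has mean zero and standard deviation $O(\delta^{s_2+d/2})$, which is $o(\epsilon)$ because $s_1<d/2$. In all three cases, then, the priors separate $\Psi$ as required, with $\Psi_0=\bar y$.

\emph{The distance.} Let $P_0$ be the law with $\alpha=\beta=\zeta=0$, and let the sets $B_i$ be the supports of the terms of $\Lambda$. Under every law $X$ is observed and uniform, and conditions (a) and (b) of Lemma \ref{lem:test} hold. At each observation, $\ell_\pm$ has one of the forms
\[
1,\qquad1-\alpha,\qquad(1+\alpha)\{1+h(\beta-\zeta)\},
\]
where $h$ is $\sigma(l)$ or $\tau(y)$. Each form has prior mean one, by the choice of $\zeta$.

Now expand a product of $r$ such factors. The terms containing $\zeta$, or both an $\alpha$ and a $\beta$, contribute at most $K^r\epsilon$ in total for some $K$. Each remaining term involves $\alpha$ alone or $\beta$ alone. It has the same mean under both priors, because $\Lambda$ and $-\Lambda$ have the same law. Thus (c) holds with $M=2$.

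The squared Hellinger distance is $\lesssim n^2k^{-1-2\rho_i}$. Take $k$ asymptotic to a large constant multiple of $n^{2/(1+2\rho_i)}$. Then $n/k\to0$ and the mixtures are within $1/2$ in total variation. The risk is at least a multiple of $\epsilon\asymp n^{-2\rho_i/(1+2\rho_i)}$. Choosing $i$ with $\rho_i=\rho$ completes the proof. \hfill$\square$

\section*{Proof of Result \ref{res:exponent}}

Take $X=C$. Let $(s_1,s_2)$ be $(s_p,s_\mu)$ for the bound with $\rho_3$, and $(s_\pi,s_t)$ for the bound with $\rho_1$. Divide the range of $C$ into $k=\delta^{-d_C}$ cubes $B_i$. Let $u_i$ equal $1$ on the left half of $B_i$, $-1$ on its right half and $0$ elsewhere. Fix a nonzero smooth $\psi$ with integral zero, supported in the interior of the left half of the unit cube. Let $\psi_i$ be its rescaled copy in $B_i$.

\emph{The priors.} Fix an even $M\ge4$. Let $Q$ be the Legendre polynomial of degree $M-2$, so that $|Q|\le1$ on $[-1,1]$. Let the $\xi_i=(U_i,\nu_i,\nu_i')$ be independent, with density $1\pm\nu\nu'Q(U)$ relative to the uniform law on $[-1,1]\times\{-1,1\}^2$. Put $\epsilon=\kappa^2\delta^{s_1+s_2}$ and
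\[
w=1+\tfrac12\sum_iU_iu_i,\qquad
\alpha=\kappa\delta^{s_1}\sum_i\nu_i\psi_i,\qquad
\beta=\kappa\delta^{s_2}\sum_i\nu_i'\psi_i,\qquad
\Theta=\int\frac{\alpha\beta}{w+\alpha}.
\]
The density of $C$ will be $w$. It is constant near the support of each $\psi_i$. Hence $\alpha/w$ and $\beta/(w+\alpha)$ have H\"older norms $O(\kappa)$ of all orders up to $s_1$ and $s_2$, respectively.

\emph{The laws for $\rho_3$.} Let $\pi=1$, and let $L$ be uniform and independent of the other variables. Let $p=(1-\alpha/w)/2$. Let $Y$ be uniform if $A=1$, and let it have density $1+\tau(y)\beta/(w+\alpha)$ if $A=0$. These laws belong to the model, as in the previous proof. Relative to the law with $w=1$ and $\alpha=\beta=0$, the density is $w-\alpha$ when $A=1$ and $w+\alpha+\tau\beta$ when $A=0$. Since $\int\alpha=\int\beta=0$,
\[
\Psi=\bar y+c_\tau\int\frac{(w-\alpha)\beta}{w+\alpha}=\bar y-2c_\tau\Theta .
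\]

\emph{The laws for $\rho_1$.} Fix a smooth function $z(l)$ with small H\"older norm of order $\bar s$, with integral zero, and taking at least three values. Let $\sigma$ be the residual of $1/(1-z)$ after projection on $1$ and $z$ in $L^2$. It is nonzero because $1/(1-z)$ is strictly convex in $z$. Put
\[
F^0(1,l,y)=\frac{1+z}{2},\qquad F^0(0,l,y)=\frac{1-z+\tau(y)z}{2},
\]
and define
\[
F=w\,F^0\left(1+\frac{\sigma\beta}{w+\alpha}\right),\qquad\pi=\frac{1+\alpha/w}{2}.
\]
Since $\int F^0\sigma\,dl=0$, we have $F_O=w/2$. Thus $t=2F/w$, which is $s_t$-smooth. The factor multiplying $F^0$ depends only on $(l,c)$, so $p=(1+z)/2$ and $\mu=\bar y+c_\tau z/(1-z)$ under every one of these laws. They therefore belong to the model.

Relative to the law with $w=1$ and $\alpha=\beta=0$, the observed data density is $w-\alpha$ when $R=0$ and $w+\alpha+\sigma\beta$ when $R=1$. We have $z(1+z)/(1-z)=2/(1-z)-z-2$ and $\int w\beta/(w+\alpha)=-\Theta$. It follows that
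\[
\Psi=\Psi_0-2c_\tau\Theta\int\sigma^2,\qquad\Psi_0=\int(1+z)\mu\,dl .
\]

\emph{The separation.} With $(U,\nu)$ uniform,
\[
E_\pm\Theta=\pm\epsilon\,E\left[Q(U)\int\frac{\psi^2}{1+U/2+\kappa\delta^{s_1}\nu\psi}\right].
\]
Put $r=M-2$, which is even. Rodrigues' formula and $r$ integrations by parts give
\[
\int_{-1}^1\frac{Q(u)}{x+u/2}\,du=4^{-r}\int_{-1}^1\frac{(1-u^2)^r}{(x+u/2)^{r+1}}\,du .
\]
This is bounded below by a positive constant for $x\in[3/4,5/4]$. Hence $\pm E_\pm\Theta\ge c_M\epsilon$ for some $c_M>0$. Also, $\Theta$ is a sum of $k$ independent terms of size $O(\epsilon/k)$, so its variance is $O(\epsilon^2/k)$. The priors therefore separate $\Psi$ by a multiple of $\epsilon$.

\emph{The distance.} Condition (a) of Lemma \ref{lem:test} is clear. Condition (b) holds because the $U_i$ are uniform under both priors. In both constructions the density is the same affine function of the parameters under the two priors. A monomial in the parameters can have different prior means only if, for some $i$, it contains $\nu_i$, $\nu_i'$ and at least $M-2$ factors $U_i$. Such a monomial has degree at least $M$, and its coefficient carries the factor $\epsilon$. This proves (c).

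Take $k\asymp n^{1+2/(M-1)}$. Then $n(n/k)^{M-1}\to0$, so the distance between the mixtures tends to zero. We conclude that
\[
\mathcal R_n\gtrsim\epsilon\asymp k^{-(s_1+s_2)/d_C},
\]
with a constant depending on $M$. The exponent $(s_1+s_2)/d_C$ is $\rho_3$ in the first construction. It is $\rho_1$ in the second when $d_Y=0$. Taking $M$ large proves both bounds.

If $L$ is categorical, then $\rho=\rho_0=\min(\rho_1,\rho_3)$. The last assertion of Result \ref{res:exponent} follows from the two bounds and Result \ref{res:direct}. \hfill$\square$

\end{document}
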